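# Non-square catalecticants: a Farkas lemma of logarithmic degree and additive approximation schemes for minimax DC polynomial optimization in the unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimax programs over convex subsets of the Euclidean unit ball in which each scenario is a convex function minus a polynomial. Errors are additive and are measured by the spectral norms of the non-square catalecticant matrices of the subtracted polynomials. For quadratic terms this is the Frobenius norm; from degree three on it can be smaller by a power of the dimension $n$. For SOS-convex data we prove a qualification-free Farkas lemma whose multipliers, at fixed degree and accuracy, have degree $O(\log n)$. We then reduce the program, deterministically and up to an error $\varepsilon$, to $L^{O(1/\varepsilon^2)}$ convex programs, where $L$ is the input length. The order of the exponent is optimal under Gap-ETH. The reduction rests on polynomial-size convex covers of the ball, and a bound on one catalecticant guarantees such covers exactly when that matrix is not square. We also approximate robust solutions under arbitrary uncertainty sets that are bounded in this sense and have a worst-case oracle.

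**Keywords** Farkas' lemma · Difference of convex optimization · Minimax programs · Catalecticant matrices · Approximation schemes · Robust optimization

## 1 Introduction

This paper concerns the minimax problem

$$(\mathrm P)\qquad \inf_{x\in K}\ \max_{j=1,\dots,l}\{f_j(x)-h_j(x)\},$$

where $K$ is a non-empty closed convex subset of the Euclidean unit ball $\mathbb B\subset\mathbb R^n$, the $f_j:\mathbb R^n\to\mathbb R$ are convex, and the $h_j$ are polynomials of degree at most $d$. It is the robust counterpart of a non-convex program with $l$ scenarios.

Jeyakumar, Lee and Linh [14] proved a Farkas lemma and gap-free duality for (P), without constraint qualifications or boundedness, when the $f_j$ and the constraints are convex polynomials and all $h_j$ equal one convex function $h$. Their certificate consists of a convex inequality for each $u\in\operatorname{dom}h^*$. To use it one must know how many of these inequalities matter, and a grid gives a number exponential in $n$.

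We show that catalecticant matrices control this number. Write a form of degree $e$ as $p(x)=T(x,\dots,x)$ with $T$ a symmetric tensor. Let $\mathrm{Cat}_k(p)$ be the $n^k\times n^{e-k}$ matrix obtained by using $k$ indices of $T$ as the row index. For a polynomial $h$ with homogeneous components $h^{(e)}$, put

$$\kappa(h)=\sum_{e\ge1}e\min_{0\le k<e/2}\big\|\mathrm{Cat}_k(h^{(e)})\big\|,\tag{1}$$

where $\|\cdot\|$ is the spectral norm. The choice $k=0$ gives the Frobenius norm of the tensor. Up to transposition, the minimum runs over all catalecticants in odd degree, and over all but the square one in even degree.

Our results, under the normalization $\kappa(h_j)\le1$, are these.

(i) If the $f_j$ and the constraints are SOS-convex of degree at most $d$, every valid lower bound for (P) is certified to accuracy $\varepsilon$ by one polynomial identity of degree $O(\varepsilon^{-4}d\log n)$. The degree is $O(\varepsilon^{-2}d\log n)$ when the $h_j$ coincide. It does not depend on the number of scenarios or constraints, or on the size of the convex data (Theorem 3.1).

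(ii) Up to an error $\varepsilon$, the objective of (P) is a minimum of $(ln^d)^{O(1/\varepsilon^2)}$ convex functions, which we construct deterministically. This gives a finite version of the dual in [14]. For convex polynomials $f_j$ it also gives an approximation scheme with exactly feasible output, when $K$ is a polytope or a convex polynomial set with a known Slater point. Under Gap-ETH the exponent has optimal order. The underlying covering theorem fails for the square catalecticant in every even degree (Theorems 4.1–4.5).

(iii) Over the same sets $K$, the supremum of an arbitrary family of polynomials with degree at most $d$ and $\kappa\le1$ can be minimized to accuracy $\varepsilon$ with $n^{O(d/\varepsilon^4)}$ calls to a worst-case oracle (Theorem 5.1).

Since (1) measures quadratic terms in the Frobenius norm, the gain begins in degree three. We claim nothing new for the purely quadratic problems of [14].

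The closest earlier algorithm is that of de la Vega, Karpinski, Kannan and Vempala [5]. It maximizes a multilinear form of fixed order over spheres in time $n^{O(1/\varepsilon^2)}$, with error $\varepsilon$ times the Frobenius norm. That norm can exceed $\kappa$ by a factor of order $n^{\lfloor(d-1)/2\rfloor/2}$. Barak, Kelner and Steurer [1] obtain an error relative to a spectral norm in quasi-polynomial time, for forms with non-negative coefficients. Brandão and Harrow [3] use nets for operator norms that admit suitable factorizations. Bernasconi, Castiglioni, Celli and Farina [2] construct quasi-polynomial covers of the joint range of polynomials bounded on an $\ell_1$-ball. The sum-of-squares rates in [7,19] are faster than ours for fixed $n$, whereas our concern is the dependence on $n$.

Several of our tools have known sources. The entropy argument of Sect. 3 follows the approach of [1,4]. Random contractions and spectral truncation of tensor unfoldings are used for tensor decomposition in [16,18]. The mere existence of the nets in Lemma 4.1 follows from the non-commutative Khintchine and dual Sudakov inequalities [15,17]. Our construction of them adapts the truncate-and-iterate method of [10].

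Sect. 2 associates a matrix pencil with each non-square catalecticant. Sect. 3 proves the Farkas lemma. Sect. 4 treats covers, duality and complexity, and Sect. 5 treats robust problems.

## 2 Preliminaries

Throughout, $n\ge2$, $d\ge1$ and $0<\varepsilon<1$. The letter $C$ denotes absolute constants, which may differ between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_1$ for the trace norm. Every catalecticant norm bounds $T$ on tuples of unit vectors, so $h$ is $\kappa(h)$-Lipschitz on $\mathbb B$.

**Example 2.1** Fix $1\le k<d/2$. Let $p$ be a form of degree $d$ with coefficients in $[-1,1]$, and suppose that each monomial of degree $k$ divides at most $\Delta$ of its monomials. Each row and column of $\mathrm{Cat}_k(p)$ then has at most $d!\Delta$ non-zero entries, so $\kappa(p)\le d\cdot d!\Delta$. The number of monomials can have order $n^k$, and the Frobenius norm can have order $n^{k/2}$. The simplest case is $\kappa(\sum_i x_i^d)\le d$ for $d\ge3$. □

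In algorithmic statements the data are rational and polynomials are given by their full coefficient tensors up to order $d$. The input length is $L$. We call $K\subset\mathbb B$ *tractable* if it is a non-empty rational polytope, or if it is given by convex polynomial inequalities together with a rational point that satisfies them strictly. The convex functions minimized below are built from convex polynomials and spectral norms of affine matrix functions by sums and maxima. Over a tractable set, the ellipsoid method finds a rational feasible point within $\eta$ of the minimum value, in time polynomial in the data and $\log(1/\eta)$ [9].

A *normalized pencil* is a map $A(u)=\sum_{i=1}^nu_iA_i$, where the $A_i$ are real symmetric matrices and $\sum_iA_i^2\preceq I$. By Cauchy–Schwarz, $\|A(u)\|\le|u|$. We use two known results. The first is the non-commutative Khintchine inequality for the trace norm.

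**Lemma 2.1** [10,15] *If $A$ is a normalized pencil and $\Gamma_1,\dots,\Gamma_n$ are symmetric matrices of the same order, then*

$$\Big|\sum_i\operatorname{tr}(A_i\Gamma_i)\Big|\le C\,2^{-n}\sum_{\xi\in\{\pm1\}^n}\Big\|\sum_i\xi_i\Gamma_i\Big\|_1 .$$

The second is the matrix expander Chernoff bound [8], applied to the Margulis–Gabber–Galil graphs [12, Sect. 8].

**Lemma 2.2** *Every finite set $\Omega$ whose cardinality is a perfect square carries an explicit 8-regular multigraph with the following property. Let $F$ map $\Omega$ to symmetric $D\times D$ matrices of norm at most one, and let $0<\eta\le1$. Then there is a walk with $\lceil C\eta^{-2}\log(2D)\rceil$ vertices along which the average of $F$ is within $\eta$, in spectral norm, of its average over $\Omega$.*

The next lemma is where non-squareness enters.

**Lemma 2.3** *Let $p$ be a form of degree $e$ with tensor $T$. Suppose that $0\le k<e/2$ and $\|\mathrm{Cat}_k(p)\|\le1$, and put $M=\mathrm{Cat}_{k+1}(p)$. There is a normalized pencil $A$ of order at most $3n^e$, computable in polynomial time for rational data, such that*

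$$\langle u\otimes y,Mz\rangle=\tfrac12\langle v,A(u)v\rangle,\qquad v=(y,z,Mz),\tag{2}$$

*for all $u\in\mathbb R^n$ and all tensors $y,z$ of orders $k$ and $e-1-k$. Moreover,*

$$|\langle\nabla p(x),u\rangle|\le\sqrt2\,e\,\|A(u)\|\qquad(x\in\mathbb B,\ u\in\mathbb R^n).\tag{3}$$

*Proof* Put $G=MM^T$ and $R=(I+G)^{-1}[\,M\ \ G\,]$. Then $R(z,Mz)=Mz$. Also $RR^T=G(I+G)^{-1}$, which is bounded above both by $I$ and by $G$.

Let $R_i$ and $M_i$ consist of the rows of $R$ and $M$ whose first index is $i$. Comparing diagonal blocks and using the symmetry of $T$, we get

$$\sum_iR_i^TR_i=R^TR\preceq I,\qquad \sum_iR_iR_i^T\preceq\sum_iM_iM_i^T=\mathrm{Cat}_k(p)\mathrm{Cat}_k(p)^T\preceq I.$$

Hence $A_i=\begin{pmatrix}0&R_i\\R_i^T&0\end{pmatrix}$ defines a normalized pencil. The identity

$$\langle u\otimes y,Mz\rangle=\Big\langle y,\sum_iu_iR_i(z,Mz)\Big\rangle$$

gives (2).

Contracting $T$ with $k$ vectors of $\mathbb B$ yields a tensor of Euclidean norm at most one. Further contractions with vectors of $\mathbb B$ do not increase this norm. Since $e-1-k\ge k$, we have $|Mz|\le1$ for $z=x^{\otimes(e-1-k)}$ and $x\in\mathbb B$. Taking $y=x^{\otimes k}$ in the last display proves (3). □

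## 3 Generalized Farkas' lemma

Let $Q_r$ be the cone of polynomials $s_0+s_1(1-|x|^2)$, where $s_0,s_1$ are sums of squares and both summands have degree at most $2r$. We have $Q_rQ_s\subset Q_{r+s}$ and $1-|x|^{2r}\in Q_r$. Consequently $1-x^{2\beta}\in Q_r$ for every monomial $x^\beta$ of degree at most $r$. The identity

$$2(1\pm x^\beta x^\gamma)=(x^\beta\pm x^\gamma)^2+(1-x^{2\beta})+(1-x^{2\gamma})$$

then shows that a non-zero linear functional on the polynomials of degree at most $2r$ is positive at $1$ whenever it is non-negative on $Q_r$.

Let $\Lambda$ be a linear functional on the polynomials of degree at most $2r+2d$, with $\Lambda\ge0$ on $Q_{r+d}$ and $\Lambda(1)=1$. For $\xi\in\{\pm1\}^n$ put

$$w_\xi(x)=\tfrac13\big((1+\langle\xi,x\rangle)^2+2-|x|^2\big).$$

These polynomials average to $1$, and $w_\xi-\frac13\in Q_1$. Draw $(\xi^1,\dots,\xi^r)$ with probability $2^{-nr}\Lambda(w_{\xi^1}\cdots w_{\xi^r})>0$. For $0\le t\le r$ set

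$$\Lambda_t(q)=\frac{\Lambda(w_{\xi^1}\cdots w_{\xi^t}\,q)}{\Lambda(w_{\xi^1}\cdots w_{\xi^t})},\qquad \bar x_t=\Lambda_t(x).$$

Write $\mathbb E_t$ for expectation given $\xi^1,\dots,\xi^t$. Each $\Lambda_t$ is non-negative on $Q_d$, so $\bar x_t\in\mathbb B$. The sequence $\Lambda_t(q)$ is a martingale whenever $\deg q\le2d$.

**Lemma 3.1** *If $\deg h\le d$ and $0\le s<s+\tau\le r$, then*

$$\frac1\tau\sum_{t=s}^{s+\tau-1}\mathbb E_s\big|\Lambda_t(h)-h(\bar x_t)\big|\le C\kappa(h)\sqrt{\frac{d\log n}{\tau}} .$$

*Proof* By additivity and scaling, it suffices to treat a form $p$ as in Lemma 2.3, with $e$ in place of $\kappa(h)$. For $\bar x\in\mathbb B$,

$$p(x)-p(\bar x)=\sum_{a=0}^{e-1}q_a(x,\bar x),\qquad q_a(x,\bar x)=T\big(x-\bar x,\ x^{\otimes a},\ \bar x^{\otimes(e-1-a)}\big).$$

Fix $a$. Among the last $e-1\ge2k$ arguments, at least $k$ are copies of $x$ or at least $k$ are copies of $\bar x$. Divide these arguments into a first group of size $k$ and a second group of size $e-1-k$, so that the second contains $k$ copies of the same symbol. Let $y,z$ be the tensor products of the groups, and let $b',b$ be their numbers of copies of $x$. Put

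$$\phi(x)=\big(x^{\otimes b'},x^{\otimes b},\psi(x)\big),\qquad \psi(x)=\begin{cases}T(x^{\otimes b},\cdot)&\text{if }b\ge k,\\ x^{\otimes b}&\text{if }b<k.\end{cases}$$

Then $(y,z,Mz)=V(\bar x)\phi(x)$ for a block diagonal matrix with $\|V(\bar x)\|\le1$. The first two blocks tensor with copies of $\bar x$. If $b\ge k$, the third block contracts with copies of $\bar x$. If $b<k$, the third block is a reshaping of $T$ contracted with at least $k$ copies of $\bar x$, so its Frobenius norm is at most one.

We also have $3-|\phi|^2\in Q_d$. Indeed, $|x|^{2k}-|T(x^{\otimes k},\cdot)|^2$ is a sum of squares because $\|\mathrm{Cat}_k(p)\|\le1$. By Lagrange's identity, so is $|x|^2|T(x^{\otimes c},\cdot)|^2-|T(x^{\otimes(c+1)},\cdot)|^2$ for $c<e$. Thus $|x|^{2b}-|\psi|^2$ is a sum of squares, and the claim follows.

Let $\Phi=\frac13\operatorname{diag}(\phi\phi^T,\,3-|\phi|^2)$. The matrices $\rho_t=\Lambda_t(\Phi)$ are positive semidefinite, have trace one and form a martingale. Put

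$$A_i'=\operatorname{diag}\big(V(\bar x_t)^TA_iV(\bar x_t),0\big),\qquad\Gamma_i=\Lambda_t\big(x_i(\Phi-\rho_t)\big).$$

The pencil $A'$ is normalized, and (2) gives

$$\Lambda_t\big(q_a(\cdot,\bar x_t)\big)=\tfrac32\sum_i\operatorname{tr}(A_i'\Gamma_i).$$

Since $w_\xi-w_{-\xi}=\frac43\langle\xi,x\rangle$,

$$\sum_i\xi_i\Gamma_i=\tfrac34\Big[\Lambda_t\big(w_\xi(\Phi-\rho_t)\big)-\Lambda_t\big(w_{-\xi}(\Phi-\rho_t)\big)\Big].$$

The event $\xi^{t+1}=\xi$ has conditional probability $2^{-n}\Lambda_t(w_\xi)$. On this event, $\Lambda_t(w_\xi(\Phi-\rho_t))=\Lambda_t(w_\xi)(\rho_{t+1}-\rho_t)$. Lemma 2.1 therefore yields

$$\big|\Lambda_t\big(q_a(\cdot,\bar x_t)\big)\big|\le C\,\mathbb E_t\|\rho_{t+1}-\rho_t\|_1.\tag{4}$$

Let $S(\rho)=-\operatorname{tr}\rho\log\rho$. The quantum Pinsker inequality [20, Chap. 5] and the martingale property give

$$\mathbb E_t\|\rho_{t+1}-\rho_t\|_1^2\le2\,\mathbb E_t\operatorname{tr}\rho_{t+1}(\log\rho_{t+1}-\log\rho_t)=2\big(S(\rho_t)-\mathbb E_tS(\rho_{t+1})\big).$$

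After taking $\mathbb E_s$, the right-hand sides telescope to at most $2\log(3n^e+1)$. Apply Cauchy–Schwarz to (4) and sum over the $e$ values of $a$. □

A polynomial $f$ is *SOS-convex* if its Hessian is $H(x)^TH(x)$ for a polynomial matrix $H$. Convex quadratics are examples. For such $f$ and each fixed $y$, the polynomial $f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is a sum of squares [11]. Hence $f(\bar x_t)\le\Lambda_t(f)$ if $\deg f\le d$. For alternative theorems with SOS-convex data alone, see [13].

**Theorem 3.1** (Farkas lemma of logarithmic degree) *Let $I$ and $J\neq\emptyset$ be arbitrary index sets. Let $f_j,h_j$ $(j\in J)$ and $g_i$ $(i\in I)$ be polynomials of degree at most $d$. Assume that the $f_j$ and $g_i$ are SOS-convex and that $\kappa(h_j)\le1$. The following are equivalent:*

(i) $x\in\mathbb B,\ g_i(x)\le0\ (i\in I)\ \Rightarrow\ \sup_j\{f_j(x)-h_j(x)\}\ge0$;

(ii) *for every $\varepsilon\in(0,1)$, with $r=\lceil C\varepsilon^{-4}d\log n\rceil$, there are $\mu_j,\lambda_i\in Q_r$, only finitely many of them non-zero, such that*

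$$\sum_j\mu_j\,(f_j-h_j+\varepsilon)+\sum_i\lambda_ig_i-1\in Q_{r+d}.\tag{5}$$

*If all the $h_j$ coincide, then $\varepsilon^{-4}$ may be replaced by $\varepsilon^{-2}$.*

*Proof* [(ii) ⇒ (i)] At a feasible point, (5) forces $f_j-h_j+\varepsilon>0$ for some $j$. Let $\varepsilon\to0$.

[(i) ⇒ (ii)] Suppose that (5) has no solution. Then $-1$ lies outside the convex cone

$$Q_{r+d}-\sum_jQ_r\,(f_j-h_j+\varepsilon)-\sum_iQ_r\,g_i$$

in the space of polynomials of degree at most $2r+2d$. Some non-zero functional $\Lambda$ is non-negative on this cone, and we may normalize it by $\Lambda(1)=1$. The associated process satisfies

$$g_i(\bar x_t)\le\Lambda_t(g_i)\le0,\qquad f_j(\bar x_t)+\varepsilon\le\Lambda_t(f_j)+\varepsilon\le\Lambda_t(h_j)\tag{6}$$

for all $i,j$ and $t\le r$. In particular, $\bar x_t$ is feasible. Choose $\tau=\lceil C\varepsilon^{-2}d\log n\rceil$ so that the bound in Lemma 3.1 is less than $\varepsilon/2$ when $\kappa(h)\le1$.

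If every $h_j$ equals $h$, then (i) and (6) give $\Lambda_t(h)-h(\bar x_t)\ge\varepsilon$ for all $t$. This contradicts Lemma 3.1 once $r\ge\tau$.

In general, take $r\ge\tau\lceil16/\varepsilon^2\rceil$. The martingale $\bar x_t$ stays in $\mathbb B$ and has orthogonal increments. Hence there are a time $s\le r-\tau$ and a history up to $s$ for which $\mathbb E_s|\bar x_{s+\tau}-\bar x_s|^2\le\varepsilon^2/16$. Fix this history. Then $\mathbb E_s|\bar x_t-\bar x_s|\le\varepsilon/4$ for $s\le t\le s+\tau$.

By (i), choose $j$ with $f_j(\bar x_s)\ge h_j(\bar x_s)-\varepsilon/4$. For these $t$, inequality (6), Jensen's inequality and the Lipschitz bound on $h_j$ give

$$\mathbb E_s\Lambda_t(h_j)\ge f_j(\bar x_s)+\varepsilon\ge h_j(\bar x_s)+\tfrac34\varepsilon\ge\mathbb E_sh_j(\bar x_t)+\tfrac12\varepsilon .$$

This again contradicts Lemma 3.1. □

Because the index sets are arbitrary, any real-valued convex $f_j$ or $g_i$ can be admitted by replacing it with its family of affine minorants. The certificate then involves finitely many of these minorants.

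**Corollary 3.1** *For every polynomial $h$ of degree at most $d$ and every $r\ge1$,*

$$h-\min_{\mathbb B}h+C\kappa(h)\sqrt{\frac{d\log n}{r}}\ \in\ Q_{r+d}.$$

*Proof* We may assume $\kappa(h)>0$. For any $\Lambda$ as above, $\Lambda(h)=\mathbb E\Lambda_t(h)$. Lemma 3.1 thus gives $\Lambda(h)\ge\min_{\mathbb B}h-C\kappa(h)\sqrt{d\log n/r}$. After $C$ is doubled, every such $\Lambda$ is strictly positive on the displayed polynomial, which therefore cannot be separated from $Q_{r+d}$. □

## 4 Duality and minimax optimization

For fixed $d$ and $\varepsilon$ and finitely many data, searching for (5) is a semidefinite program of quasi-polynomial size. We now pass to polynomial size.

### 4.1 Convex covers

**Lemma 4.1** *Let $A$ be a normalized pencil of order $D$ in $n$ variables. There is a set $\mathcal N$ of at most $(nD)^{C/\varepsilon^2}$ symmetric matrices such that every $A(x)$, $x\in\mathbb B$, is within $\varepsilon$ of $\mathcal N$ in spectral norm. For rational data, $\mathcal N$ can be computed deterministically in time $L^{O(1/\varepsilon^2)}$.*

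*Proof* *Step 1: splitting off a bounded part.* Let $q$ be a power of two with $n\le q\le2n$. Choose distinct $a_1,\dots,a_n\in\mathbb F_q$. For $\omega$ uniform in $\Omega=\mathbb F_q^4$, the signs

$$\xi_i(\omega)=(-1)^{\operatorname{Tr}(\omega_0+\omega_1a_i+\omega_2a_i^2+\omega_3a_i^3)}$$

are uniform and four-wise independent; here $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Put $Z=A(\xi)$ and $c=\langle\xi,x\rangle$, where $x\in\mathbb B$. Then

$$\mathbb E\,cZ=A(x),\quad \mathbb EZ^2\preceq I,\quad\mathbb EZ^4\preceq3I,\quad\mathbb Ec^2\le1,\quad\mathbb Ec^4\le3 .$$

To check the bound on $\mathbb EZ^4$, expand it as

$$\sum_{i,j}A_i^2A_j^2+\sum_{i,j}A_iA_j^2A_i+\sum_{i,j}A_iA_jA_iA_j-2\sum_iA_i^4 .$$

The first two sums are at most $I$, and the third is at most the second by Cauchy–Schwarz.

Let $\theta=1/12$ and $Z'=Z(I+\theta^2Z^2)^{-1}$. Let $c'$ be a nearest point to $c$ in the finite set $\mathcal S=\theta\mathbb Z\cap[-12,12]$. The scalar inequalities

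$$\Big|t-\frac{t}{1+\theta^2t^2}\Big|\le\frac{\theta t^2}{2},\qquad |c-c'|\le\max\Big\{\frac\theta2,\frac{\theta c^2}4\Big\}$$

give $\mathbb E(Z-Z')^2\preceq\theta^2I$ and $\mathbb E(c-c')^2\le\theta^2$. Also $\|Z'\|\le6$ and $\mathbb EZ'^2\preceq I$.

Define a vector $x^+$ and a pencil $A^+$, both indexed by two copies of $\Omega$, by

$$x^+=\frac1{2q^2}\Big(\frac{c(\omega)-c'(\omega)}\theta,\ c(\omega)\Big)_{\omega},\qquad A^+=\frac8{q^2}\big(\theta Z'(\omega),\ Z(\omega)-Z'(\omega)\big)_{\omega}.$$

Then $|x^+|\le1$. The pencil $A^+$ is normalized because $128\theta^2<1$, and it does not depend on $x$. From $cZ=c'Z'+(c-c')Z'+c(Z-Z')$ we obtain

$$A(x)=\mathbb E\,c'Z'+\tfrac14A^+(x^+).$$

The new number of variables, $n^+=2q^4$, satisfies $4n^+\le(4n)^4$.

*Step 2: iteration.* Let $r$ be least with $4^{-r}\le\varepsilon/2$. Applying Step 1 $r$ times gives

$$\Big\|A(x)-\sum_{t=0}^{r-1}4^{-t}\,\mathbb E_{\Omega_t}c_t'Z_t'\Big\|\le\frac\varepsilon2,\qquad|\Omega_t|\le(4n)^{4^{t+1}}.\tag{7}$$

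Only the functions $c_t':\Omega_t\to\mathcal S$ depend on $x$.

*Step 3: sampling.* Put $\eta_t=2^t\varepsilon/4\le1$. Since $\|c_t'Z_t'\|\le72$, Lemma 2.2 gives a walk in $\Omega_t$ along which the average of $c_t'Z_t'$ is within $\eta_t$ of its mean. The walk has $\ell_t=\lceil C\eta_t^{-2}\log(2D)\rceil$ vertices. The resulting error in (7) is at most $\sum_t4^{-t}\eta_t\le\varepsilon/2$. We may therefore let $\mathcal N$ consist of all matrices

$$\sum_{t=0}^{r-1}\frac{4^{-t}}{\ell_t}\sum_{a=1}^{\ell_t}s_{t,a}Z_t'(\omega_{t,a}),$$

where each $(\omega_{t,a})_a$ is a walk in $\Omega_t$ and $s_{t,a}\in\mathcal S$. Their number is at most

$$\prod_t|\Omega_t|\,(8|\mathcal S|)^{\ell_t}\le(4n)^{C/\varepsilon}(2D)^{C/\varepsilon^2}.$$

All operations are rational. Stage $t$ multiplies bit lengths by at most $(|\Omega_t|D)^{O(1)}$, and the time bound follows. □

**Theorem 4.1** (Covering theorem) *Let $h_1,\dots,h_l$ have degree at most $d$ and $\kappa(h_j)\le1$. There are a normalized pencil $A$ of order at most $3ldn^d$ and a set $Y\subset\mathbb B$ with $|Y|\le(ln^d)^{C/\varepsilon^2}$ such that the seminorm $N(u)=2\|A(u)\|$ has these properties:*

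(a) *$|\langle\nabla h_j(x),u\rangle|\le N(u)$, and hence $|h_j(x)-h_j(y)|\le N(x-y)$, for all $j$, all $x,y\in\mathbb B$ and all $u\in\mathbb R^n$;*

(b) *for every $x\in\mathbb B$ there is $y\in Y$ with $N(x-y)\le\varepsilon$.*

*For rational data, $A$ and $Y$ can be computed deterministically in time $L^{O(1/\varepsilon^2)}$.*

*Proof* Consider a non-zero component $h_j^{(e)}$ with $e\ge1$, and let $\sigma$ be the corresponding minimum in (1). Choose $k<e/2$ and a rational $s$ with $\|\mathrm{Cat}_k(h_j^{(e)})\|\le s\le\sqrt2\sigma$. Bisection with exact tests of semidefiniteness does this in polynomial time.

Apply Lemma 2.3 to $h_j^{(e)}/s$, and let $A$ be the direct sum of all the resulting pencils. It is normalized. By (3), $|\langle\nabla h_j^{(e)}(x),u\rangle|\le e\sigma N(u)$ on $\mathbb B$. Summing over $e$ proves (a).

Apply Lemma 4.1 with accuracy $\varepsilon/6$. For each $\widehat A\in\mathcal N$, put into $Y$ a point that minimizes the convex function $\|A(y)-\widehat A\|$ over $\mathbb B$ to within $\varepsilon/6$. If $\|A(x)-\widehat A\|\le\varepsilon/6$, this point satisfies $\|A(y)-\widehat A\|\le\varepsilon/3$. Then $N(x-y)\le\varepsilon$, which is (b). □

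Let $\nu(p,\varepsilon)$ be the least number of convex subsets of $\mathbb B$ that cover $\mathbb B$ and on each of which $p$ varies by at most $\varepsilon$. The next theorem explains why (1) omits exactly one catalecticant in even degree.

**Theorem 4.2** (The square catalecticant is the only exception) *Fix $d\ge2$ and $0\le k\le d$. Consider the forms $p$ of degree $d$ in $n$ variables with $\|\mathrm{Cat}_k(p)\|\le1$.*

(i) *If $2k\ne d$, all of them satisfy $\nu(p,\varepsilon)\le n^{Cd^3/\varepsilon^2}$.*

(ii) *If $2k=d$, there is $c_d>0$ such that, for infinitely many $n$, one of them satisfies $\nu(p,\varepsilon)\ge n^{c_d\log n}$ for all $\varepsilon<d^{-k}/4$.*

*Proof* (i) By transposition we may assume $k<d/2$, so that $\kappa(p/d)\le1$. Apply Theorem 4.1 with accuracy $\varepsilon/(2d)$ and use the sets $\{x\in\mathbb B:N(x-y)\le\varepsilon/(2d)\}$, $y\in Y$.

(ii) Fix a prime $q\ge d$ and distinct $a_1,\dots,a_d\in\mathbb F_q$. Let $W=\mathbb F_q^{2b}$ and $n=d|W|$. Write $x=(x^1,\dots,x^d)$ with $x^i\in\mathbb R^W$, and define

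$$p(x)=\sum_\varphi\prod_{i=1}^dx^i(\varphi(a_i)),$$

where $\varphi$ ranges over the univariate polynomials of degree less than $k$ with coefficients in $W$.

Any $k$ of the values $\varphi(a_i)$ can be prescribed freely and determine $\varphi$. Thus each row and column of $\mathrm{Cat}_k(p)$ has at most $k!$ non-zero entries, all equal to $1/d!$, and $\|\mathrm{Cat}_k(p)\|\le1$. For the same reason,

$$p(x)=\big\langle x^1\otimes\dots\otimes x^k,\ \Pi\,(x^{k+1}\otimes\dots\otimes x^d)\big\rangle\le\prod_i|x^i|$$

for a permutation matrix $\Pi$.

For a $b$-dimensional subspace $V\subset W$, let $x_V$ be the unit vector whose blocks all equal $\mathbf 1_V/\sqrt{d|V|}$. Then $p(x_V)=d^{-k}$. If $V\ne V'$, then $|V\cap V'|\le|V|/2$, so each block of $(x_V+x_{V'})/2$ has squared norm at most $3/(4d)$. At this midpoint $p\le(3/4)^kd^{-k}$.

No set of the cover can therefore contain two of the points $x_V$. There are at least $q^{b^2}$ such points, while $n=dq^{2b}$. □

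**Example 4.1** (The exponent $1/\varepsilon^2$ is needed) Let $p=\sum_ix_i^3$, so that $\|\mathrm{Cat}_1(p)\|=1$. Let $s$ be even, $q\ge s$ prime and $n=sq$. Evaluate the polynomials over $\mathbb F_q$ of degree less than $s/2$ at $s$ fixed points. Their graphs are $q^{s/2}$ sets of $s$ coordinates, any two of which share fewer than $s/2$ elements.

At the normalized indicator vectors of these sets, $p=s^{-1/2}$. At the midpoint of two of them, $p\le\frac58s^{-1/2}$. Hence $\nu(p,\varepsilon)\ge(n/s)^{s/2}$ whenever $\varepsilon<3/(8\sqrt s)$. □

### 4.2 Finite duals and an approximation scheme

We first return to the model of [14]. Let $\Delta_l$ be the standard simplex in $\mathbb R^l$, and let $^*$ denote convex conjugation.

**Theorem 4.3** (Finite conjugate dual) *Let $h$ be a convex polynomial of degree at most $d$ with $\kappa(h)\le1$. There is a set $U\subset\operatorname{dom}h^*$, depending only on $h$ and $\varepsilon$, with $|U|\le n^{Cd/\varepsilon^2}$ and the following property. If $f_1,\dots,f_l,g_1,\dots,g_m$ are convex polynomials, $h_j=h$ for all $j$, and $K=\{x:g_i(x)\le0\ \forall i\}$ is a non-empty subset of $\mathbb B$, then*

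$$\inf(\mathrm P)\le\min_{u\in U}\ \sup_{\lambda\in\mathbb R^m_+,\,\mu\in\Delta_l}\Big\{h^*(u)-\Big(\sum_j\mu_jf_j+\sum_i\lambda_ig_i\Big)^*(u)\Big\}\le\inf(\mathrm P)+2\varepsilon .$$

*Proof* Take $U=\nabla h(Y)$, with $Y$ given by Theorem 4.1 for $h$ alone. Feasible convex polynomial minimax programs have no Lagrangian duality gap [14, Theorem 4.1 with $h=0$]. So the inner supremum equals

$$\inf_{x\in K}\big\{\max_jf_j(x)-\langle u,x\rangle+h^*(u)\big\}.$$

For $u=\nabla h(y)$ we have $\langle u,x\rangle-h^*(u)=h(y)+\langle\nabla h(y),x-y\rangle$. By convexity and Theorem 4.1(a), this lies between $h(x)-2N(x-y)$ and $h(x)$. Theorem 4.1(b) completes the proof. □

The next result needs neither convexity of the $h_j$ nor a common $h$.

**Theorem 4.4** (Approximation scheme) *In* (P), *assume $\kappa(h_j)\le1$ for all $j$. With $N$ and $Y$ from Theorem 4.1, define the convex functions*

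$$F_y(x)=\max_j\{f_j(x)-h_j(y)\}+N(x-y),\qquad y\in Y.$$

*Then*

$$0\le\min_{y\in Y}F_y(x)-\max_j\{f_j(x)-h_j(x)\}\le2\varepsilon\qquad(x\in\mathbb B).$$

*If the data are rational, the $f_j$ are convex polynomials and $K$ is tractable, then a point of $K$ with objective value at most $\inf(\mathrm P)+\varepsilon$ can be found deterministically in time $L^{O(1/\varepsilon^2)}$.*

*Proof* Let $F$ be the objective of (P). Theorem 4.1(a) gives $F(x)\le F_y(x)\le F(x)+2N(x-y)$, and (b) gives the first assertion. Minimize each $F_y$ over $K$ to within $\varepsilon$ and keep the best point. Its error is at most $3\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

We use the Gap Exponential Time Hypothesis (Gap-ETH) [6] in the following form. For some $\gamma,c_0>0$, no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma M$ clauses.

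**Theorem 4.5** (Optimality of the exponent) *Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm computes $\max_{x\in K}\sum_ix_i^3$ to within $\varepsilon$ for all non-empty rational polytopes $K\subset\mathbb B$ in time $O(L^{c/\varepsilon^2})$.*

*Proof* Let $s=\lfloor\gamma/(8\varepsilon)\rfloor$ and $M\ge s^2$. Divide the clauses into $s^2$ blocks of at most $2M/s^2$ clauses each. For each block $b$ and each assignment $\alpha$ of its variables that satisfies it, introduce a coordinate $x_{b,\alpha}\ge0$.

Define $K$ by two requirements. First, $\sum_\alpha x_{b,\alpha}=1/s$ for each $b$. Second, for each Boolean variable, the total weight of the assignments making it true is the same in every block that contains it. Then $K\subset\mathbb B$. If $K$ is empty, which linear programming detects, the formula is unsatisfiable.

If the formula is satisfiable, the maximum is $s^2/s^3=1/s$. Suppose instead that every assignment violates at least $\gamma M$ clauses. Given $x\in K$, make a variable true when its weight exceeds $1/(2s)$. This assignment satisfies every block that has a coordinate larger than $1/(2s)$. At least $\gamma s^2/2$ blocks are not satisfied, and each of them contributes at most $1/(4s^3)$ to the objective. Hence the maximum is at most $1/s-3\gamma/(8s)\le1/s-3\varepsilon$.

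An $\varepsilon$-approximation distinguishes the two cases. For large $M$, the instance has length $2^{O(M/s^2)}$ and is constructed and tested for emptiness within a bound of the same form. The total time would be $2^{O((c+\varepsilon^2)M/\gamma^2)}$, contrary to Gap-ETH for small $c$ and $\varepsilon$. □

## 5 Robust solutions of uncertain polynomial problems

Let $\mathcal U$ be any non-empty set of polynomials of degree at most $d$ with $\kappa(p)\le1$ and $\sup_{p\in\mathcal U}p(0)<\infty$. The robust counterpart of minimizing an uncertain $p\in\mathcal U$ over $K$ is

$$(\mathrm{RP})\qquad\min_{x\in K}F(x),\qquad F(x)=\sup_{p\in\mathcal U}p(x).$$

A *worst-case oracle* takes a rational $x\in K$ and returns a rational $p\in\mathcal U$ with $p(x)\ge F(x)-\varepsilon$. In this section $L$ also bounds the length of its answers.

**Theorem 5.1** (Arbitrary uncertainty sets) *Let $\mathcal U$ be as above and let $K$ be tractable. A deterministic algorithm finds $x\in K$ with $F(x)\le\min(\mathrm{RP})+3\varepsilon$, using $n^{O(d/\varepsilon^4)}$ calls to a worst-case oracle and time $L^{O(1/\varepsilon^4)}$.*

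*Proof* We describe a search for a given threshold $t$. Any point it returns satisfies $F\le t+2\varepsilon$, and it returns one whenever $t\ge\min(\mathrm{RP})$. This suffices. Indeed, $F$ is 1-Lipschitz on $\mathbb B$, so one oracle call places the optimal value in an interval of length three. We then try increasing thresholds with spacing $\varepsilon$.

Each node of the search carries a function $\Psi$, equal to $|x|^2$ plus a non-negative convex penalty. At the root the penalty is zero. At a node, compute $\tilde x\in K$ with $\Psi(\tilde x)\le\min_K\Psi+\varepsilon^2/64$, and proceed as follows.

1. If $\Psi(\tilde x)>2$, discard the node.
2. Otherwise obtain $p$ from the oracle at $\tilde x$. If $p(\tilde x)\le t+\varepsilon$, return $\tilde x$.
3. Otherwise apply Theorem 4.1 to $p$ with accuracy $\varepsilon/8$. For each $y\in Y$ with $p(y)\le t+\varepsilon/8$, create a child carrying
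$$\Psi'(x)=\Psi(x)+\max\{0,\ N(x-y)-\varepsilon/8\}.$$

We first bound the depth. Let $\hat x$ minimize $\Psi$ over $K$. Strong convexity gives $\Psi(x)\ge\Psi(\hat x)+|x-\hat x|^2$ on $K$, and in particular $|\tilde x-\hat x|\le\varepsilon/8$. For any child and any $x\in K$,

$$N(x-y)\ge p(x)-p(y)\ge\tfrac34\varepsilon-|x-\hat x|.$$

If $|x-\hat x|\le\varepsilon/2$, the new penalty is at least $\varepsilon/8$. Otherwise $\Psi(x)\ge\Psi(\hat x)+\varepsilon^2/4$. Thus $\min_K\Psi'\ge\min_K\Psi+\varepsilon^2/8$, and the depth is at most $16/\varepsilon^2+1$.

Each node has at most $n^{Cd/\varepsilon^2}$ children. The new penalties are computed from the oracle's answer alone, so bit lengths do not compound along a branch. The stated bounds follow.

Finally, suppose that $F(x^*)\le t$ for some $x^*\in K$. A node whose penalty vanishes at $x^*$ has $\min_K\Psi\le1$ and is not discarded. If it branches, some $y\in Y$ satisfies $N(x^*-y)\le\varepsilon/8$, and hence $p(y)\le t+\varepsilon/8$. The penalty of the corresponding child also vanishes at $x^*$. Since the depth is finite, the search must return a point. □

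When the objective depends non-concavely on the uncertain parameter, finding a worst case is itself a non-convex problem. A joint bound on $\kappa$ removes the need for an oracle.

**Corollary 5.1** (Polynomial dependence on the uncertain parameter) *Let $K$ and $W$ be tractable sets with $K\times W$ contained in the unit ball. Let $p(x,w)$ be a rational polynomial with $\kappa(p)\le1$. A point $\bar x\in K$ with*

$$\max_{w\in W}p(\bar x,w)\le\min_{x\in K}\max_{w\in W}p(x,w)+\varepsilon$$

*can be found deterministically in time $L^{O(1/\varepsilon^2)}$.*

*Proof* Apply Theorem 4.1 to $p$ with accuracy $\eta=\varepsilon/6$. For each $y\in Y$, minimize $N((x,0)-y)$ over $K$ and $N((0,w)-y)$ over $W$, both to within $\eta$. This gives finite sets $K_0\subset K$ and $W_0\subset W$.

For every $x\in K$ there is $x'\in K_0$ with $N((x-x',0))\le3\eta$. Hence $|p(x,w)-p(x',w)|\le3\eta$ for all $w\in W$. The same holds with the two variables interchanged. A minimizer $\bar x$ of $\max_{w\in W_0}p(\cdot,w)$ over $K_0$ therefore has error at most $6\eta=\varepsilon$. □
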